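# A Short Proof of the Hierarchy Theorem for Reliable Frequency Identification

Claude

*Autonomous unpublished manuscript*

Kinber and Zeugmann proved that, for every $n\ge 1$, some class of recursive functions is EX-identifiable with frequency $1/(n+1)$, reliably on the set of all total functions, but is not BC-identifiable by any team of $n$ machines. We give a short, self-contained proof of this theorem that treats all $n$ at once. The class consists of the branches of one recursive tree, which is defined by a greedy rule. We also reprove that reliable frequency identification coincides with one-sided error probabilistic inference and forms a discrete hierarchy with the breakpoints $1, 1/2, 1/3,\dots$

## 1. Introduction

Inductive inference studies machines that read the values of a function and output a sequence of programs for it (cf. Gold, 1965; Case and Smith, 1983). Such a machine can be made more powerful by asking less of it. One may require only that some member of a *team* succeeds (Smith, 1982), that correct programs occur with a certain *frequency* (Podnieks, 1974), or that the machine succeeds with a certain *probability*. Pitt (1989) showed that these three relaxations are equivalent. In the opposite direction, Blum and Blum (1975) and Minicozzi (1976) studied *reliable* machines, which must signal failure infinitely often whenever they do not succeed.

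Kinber and Zeugmann (1989, 1991) combined reliability with frequency and with probability. Their main result, Theorem 14 of the 1991 paper, states that

$$\mathbb{TF}\text{-REX}_{\rm freq}(1/(n+1))\setminus \mathrm{BC}_{\rm team}(n)\neq\emptyset\qquad\text{for every } n\ge 1 .$$

So a small loss in frequency gains power, even if the machine must be reliable on all total functions and its competitors need not be reliable at all. Their proof uses the Recursion Theorem and a construction in stages, with priorities among the opposing machines and temporary gaps in the function being built. A separate cancellation procedure ensures reliability. The construction is written out for $n=1$ and $n=2$, and the general case is left to the reader. We know of no other proof.

In the present paper we replace that construction by a recursive tree. Every step in the tree has a *rank* $k\in\{0,\dots,n\}$, and a step of rank $k$ exceeds at least $k$ of the $n$ predictions that the opposing team makes at that point. A uniqueness rule lets us compute any branch from a finite prefix and the greatest rank that occurs infinitely often on it. There are $n+1$ possibilities for this rank, which explains the frequency $1/(n+1)$. Reliability is immediate, since the machine can see when its input leaves the tree. A comparison of two neighboring ranks then yields a branch on which the whole team fails.

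Several ingredients are old. Diagonalizing against a hypothesis at the next argument goes back to Barzdin (1974) and Podnieks (1974). Certifying computations by their running times is due to Blum and Blum (1975). Kinber and Zeugmann store such bounds in function values, name the opposing team in $f(0)$, and output several strategies in rotation, and we do the same. Letting each strategy guess a threshold that is reached infinitely often is a device of Podnieks (1975) and Pitt (1989). Our contribution is the tree and the argument that finds the diagonal branch in it.

Section 3.1 contains the entire proof of the main theorem. Sections 3.2 and 3.3 derive the characterization of one-sided error probabilistic inference and the discrete hierarchy. They follow known arguments, which we include so that no result on identification has to be quoted.

## 2. Basic Definitions and Notations

We write $\mathbb{TF}$ for the set of all total functions over $\mathbb N=\{0,1,2,\dots\}$, and $\subset$ for proper inclusion. Let $\varphi_0,\varphi_1,\dots$ be an acceptable programming system with a step counting measure (cf. Rogers, 1967).

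A *string* is a nonempty finite sequence of natural numbers. The string $\tau$ has length $|\tau|$ and first entry $\tau(0)$, and $\tau a$ is $\tau$ followed by the number $a$. The prefixes of $f\in\mathbb{TF}$ are the strings $f^x=f(0)\cdots f(x)$. We fix an effective list of all strings, without repetitions, in which every string comes after its proper prefixes.

An *inductive inference machine* (IIM) is a partial recursive map from strings to programs. Throughout, ID stands for EX or BC, and $0<p\le1$.

DEFINITION 1. Let $M$ be an IIM that is defined on all prefixes of $f$.

1. $M$ *EX-identifies* $f$ iff there is a program $j$ for $f$ such that $M(f^x)=j$ for almost all $x$.
2. $M$ *BC-identifies* $f$ iff $M(f^x)$ is a program for $f$ for almost all $x$.
3. $M$ *ID-identifies $f$ with frequency $p$* iff the respective condition holds with "for almost all $x$" replaced by "for all $x$ in a set of lower density at least $p$."

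A class $U$ belongs to $\mathrm{ID}_{\rm freq}(p)$ iff some IIM ID-identifies every $f\in U$ with frequency $p$. It belongs to $\mathrm{ID}_{\rm team}(n)$ iff there are $n$ IIMs such that every $f\in U$ is ID-identified by at least one of them.

A *probabilistic* IIM may flip a fair coin with finitely many sides. A class $U$ belongs to $\mathrm{ID}_{\rm prob}(p)$ iff some such machine ID-identifies every $f\in U$ with probability at least $p$.

For reliable inference a machine outputs pairs $(j,b)$, where $j$ is its hypothesis and $b\in\{0,1\}$. A pair with $b=0$ is an *error message*.

DEFINITION 2 (Kinber and Zeugmann, 1991). Let $\mathfrak M\subseteq\mathbb{TF}$. A class $U$ belongs to $\mathfrak M\text{-RID}_{\rm freq}(p)$ iff there is a total IIM for which every $f\in U$ satisfies ($\alpha$) and every $f\in\mathfrak M$ satisfies ($\alpha$) or ($\beta$):

($\alpha$) On $f$ the machine outputs only finitely many error messages, and it ID-identifies $f$ with frequency $p$.

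($\beta$) On $f$ the machine outputs infinitely many error messages.

The *one-sided error probabilistic* type $\mathfrak M\text{-RID}_{\rm prob}(p)$ is defined in the same way, with a probabilistic IIM and with "probability at least $p$" in place of "frequency $p$." The conditions on error messages must then hold for every sequence of coin flips.

We may assume that a probabilistic IIM always answers on $\tau$, after at most $|\tau|$ flips. To arrange this, simulate it on $\tau$ for $|\tau|$ steps, repeat its latest hypothesis (initially 0), and give an error message iff a new one has appeared. Successful runs remain successful, and the number of error messages in a run remains finite or infinite as before.

## 3. Results

### 3.1. *Reliable Frequency Identification versus Teams*

THEOREM 1. $\mathbb{TF}\text{-REX}_{\rm freq}(1/(n+1))\setminus \mathrm{BC}_{\rm team}(n)\neq\emptyset$ *for every* $n\ge1$.

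*Proof.* By the *computations at* a string $\tau$ we mean the $n$ computations

$$\varphi_{\tau(0)}(\langle i,\tau\rangle),\qquad i=1,\dots,n .$$

Let $h(\tau,a)$ be the number of them that halt within $a$ steps with a value less than $a$. The function $h$ is recursive. For all large $a$, the value $h(\tau,a)$ is the number of computations at $\tau$ that halt at all.

Strings of length one have *rank* $n+1$. A longer string $\tau a$ has rank $a \bmod (n+1)$, and its *anchor* is its longest proper prefix of equal or greater rank.

Go through the list of all strings. Admit every string of length one, and admit $\tau a$ iff

(1) $\tau$ has been admitted,

(2) $\operatorname{rank}(\tau a)\le h(\tau,a)$, and

(3) no string admitted earlier has both the same rank and the same anchor as $\tau a$.

The set $T$ of admitted strings is recursive and closed under prefixes. We set

$$U=\{f\in\mathbb{TF} : f^x\in T\text{ for all }x\}.$$

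By (3), at most one string in $T$ has rank $k$ and anchor $\sigma$. Call it $s_k(\sigma)$ if it exists. It properly extends $\sigma$, and it can be found from $k$ and $\sigma$ by searching through $T$. Moreover:

($*$) If a string of rank $k$ with anchor $\sigma$ satisfies (1) and (2), then $s_k(\sigma)$ is defined.

Indeed, either that string is admitted, or an earlier one with the same rank and anchor was.

Let $F_{k,\sigma}$ be the union of the finite or infinite chain

$$\sigma,\quad s_k(\sigma),\quad s_k(s_k(\sigma)),\quad\dots$$

This is a partial recursive function, and a program $q(k,\sigma)$ for it can be computed from $k$ and $\sigma$.

*Claim 1.* $U\in\mathbb{TF}\text{-REX}_{\rm freq}(1/(n+1))$.

Define a total IIM $M$ as follows. If $\rho\notin T$, let $M(\rho)=(0,0)$. Otherwise let $M(\rho)=(q(k,\sigma),1)$, where $k=|\rho|\bmod(n+1)$ and $\sigma$ is the longest prefix of $\rho$ of rank greater than $k$.

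If $f\in\mathbb{TF}\setminus U$, then almost all outputs on $f$ are error messages. If $f\in U$, then none is. In this case let $k\le n$ be the greatest rank taken by infinitely many prefixes of $f$, and let $\sigma$ be the longest prefix of $f$ of rank greater than $k$. List $\sigma$ and then the longer prefixes of $f$ of rank $k$, in order of length. Each string in this list is the anchor of the next. Hence the list is the chain $\sigma,s_k(\sigma),\dots$, and $f=F_{k,\sigma}$.

On almost all prefixes of $f$ whose length is congruent to $k$ modulo $n+1$, the machine $M$ outputs the one program $q(k,\sigma)$. This proves Claim 1.

*Claim 2.* For every $e$ there is an $f\in U$ with $f(0)=e$ such that, for infinitely many prefixes $\tau$ of $f$, every halting computation at $\tau$ has a value less than $f(|\tau|)$.

Call a number $k$ *complete* if $s_k(\sigma)$ is defined for every $\sigma\in T$ that begins with $e$ and has rank at least $k$. The number 0 is complete, by ($*$) applied to $\sigma0$. The number $n+1$ is not, since $s_{n+1}(e)$ is undefined. So some $k\le n$ is complete while $k+1$ is not. Choose $\sigma\in T$ that begins with $e$, has rank at least $k+1$, and has $s_{k+1}(\sigma)$ undefined.

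Since $k$ is complete, the chain $\sigma,s_k(\sigma),\dots$ is infinite. Thus $f=F_{k,\sigma}$ belongs to $U$. By the definition of anchors, all prefixes of $f$ longer than $\sigma$ have rank at most $k$.

Let $\tau a$ be any member of the chain other than $\sigma$. By (2), at least $k$ computations at $\tau$ halt with a value less than $a=f(|\tau|)$. It suffices to show that no further computation at $\tau$ halts.

Suppose that at least $k+1$ of them halt. Then $k+1\le n$, and $h(\tau,b)\ge k+1$ for some $b\equiv k+1 \pmod{n+1}$. The string $\tau b$ has rank $k+1$ and anchor $\sigma$, and it satisfies (1) and (2). By ($*$), $s_{k+1}(\sigma)$ is defined, a contradiction. This proves Claim 2.

Finally, let $M_1,\dots,M_n$ be any team. Choose $e$ such that

$$\varphi_e(\langle i,\tau\rangle)=\varphi_{M_i(\tau)}(|\tau|)\qquad(1\le i\le n),$$

where the right side is undefined if $M_i(\tau)$ is. Take $f$ from Claim 2. On infinitely many prefixes $\tau$ of $f$, no member of the team outputs a program that computes $f(|\tau|)$ correctly. Hence no member BC-identifies $f$, and $U\notin\mathrm{BC}_{\rm team}(n)$. Q.E.D.

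### 3.2. *One-Sided Error Probabilistic Inference*

Kinber and Zeugmann obtain their characterization by modifying Pitt's simulations. It is enough to use these simulations unchanged and to handle the error messages separately. The following lemma and the ideas of its proof are due to Pitt (1989) and, for BC with frequency, to Podnieks (1975). The parallel execution of finitely many programs in Case 3 is the usual amalgamation technique (cf. Case and Smith, 1983).

LEMMA 2. *Let $n\ge1$ and $p>1/(n+1)$. Then*

$$\mathrm{ID}_{\rm freq}(p)\cup\mathrm{ID}_{\rm prob}(p)\subseteq\mathrm{ID}_{\rm team}(n).$$

*If the given machine is total, then the team members can be chosen total.*

*Proof.* Put $\varepsilon=1/(n+1)$, and let $f$ belong to the class identified by the given machine. In the frequency case, let $\mu_x$ weight each program by its relative frequency among the hypotheses on $f^0,\dots,f^x$. In the probabilistic case, let $\mu_x$ be the distribution of the hypothesis on $f^x$. In both cases $\mu_x$ is a finite table of rationals computable from $f^x$.

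A program is *wrong* if on some argument it halts with a value different from that of $f$. It is *refuted at time $y$* if this happens within $y$ steps on an argument at most $y$. Whenever a bounded search below fails, the team member outputs 0.

*Case 1. BC, with frequency or probability.* For almost all $x$, the programs for $f$ have $\mu_x$-weight greater than $\varepsilon$. So the weight $w_x$ of the wrong programs is less than $n\varepsilon$ for almost all $x$. Let $k\in\{0,\dots,n-1\}$ be greatest such that $w_x\ge k\varepsilon$ infinitely often.

On $f^y$, member $k$ finds the greatest $x\le y$ for which the programs refuted at time $y$ have $\mu_x$-weight at least $k\varepsilon$. It outputs a program that runs the unrefuted programs in the support of $\mu_x$ in parallel, until programs of total weight greater than $\varepsilon$ agree on a value, and returns that value.

As $y$ grows, $x$ tends to infinity. So eventually the unrefuted wrong programs have weight less than $\varepsilon$, while the programs for $f$ have weight greater than $\varepsilon$. From then on the output computes $f$.

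*Case 2. EX with frequency.* At most $n$ programs have $\mu_x$-weight greater than $\varepsilon$. Assign them to distinct team members, and let a member keep and output its program for as long as the weight stays above $\varepsilon$. Members without a program output 0. Some program for $f$ has weight above $\varepsilon$ for almost all $x$, so some member converges to it.

*Case 3. EX with probability.* Let $c$ be the probability that the hypotheses converge, and choose $k\in\{1,\dots,n\}$ with $k\varepsilon<c\le(k+1)\varepsilon$. Let $A_s$ be the event that the hypotheses on $f^s,f^{s+1},\dots$ are all equal and at most $s$. These events increase to the event of convergence, so there is a least $s$ with $\Pr(A_s)\ge k\varepsilon$. Convergence outside $A_s$ has probability at most $\varepsilon<p$. Hence some program $j\le s$ computes $f$.

On $f^y$, member $k$ finds the least $t\le y$ such that, with probability at least $k\varepsilon$, the hypotheses on $f^t,\dots,f^y$ are all equal and at most $t$. For fixed $t$ this probability decreases to $\Pr(A_t)$, so $t=s$ for almost all $y$. The member outputs a canonical program that runs all unrefuted programs $j\le t$ in parallel and returns the first value found. This finite set of programs stabilizes. In the limit it contains a program for $f$ and no wrong program, so member $k$ EX-identifies $f$. Q.E.D.

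THEOREM 3. *Let $\mathfrak M\subseteq\mathbb{TF}$, $n\ge 1$, and $1/(n+1)<p\le1/n$. Then*

$$\mathfrak M\text{-RID}_{\rm prob}(p)=\mathfrak M\text{-RID}_{\rm freq}(p)=\mathfrak M\text{-RID}_{\rm freq}(1/n).$$

*Proof.* Let a machine $N$ witness that $U$ belongs to one of the first two types. Let $V$ be the set of all $f\in\mathfrak M\cup U$ that satisfy ($\alpha$) for $N$. Then $U\subseteq V$, and Lemma 2 gives a team of $n$ total IIMs that ID-identifies $V$.

Let $d(\tau)$ be the number of error messages that $N$ outputs on the prefixes of $\tau$, minimized over all coin flips if $N$ is probabilistic. The function $d$ is recursive and nondecreasing along every $f$. It is bounded along every $f\in V$. It is unbounded along every $f\in\mathfrak M\setminus V$, since otherwise König's Lemma would give a run with only finitely many error messages.

We define two machines, both of which output an error message exactly when $d$ increases. The first outputs the hypotheses of the team members in rotation. The second flips an $n$-sided coin once and follows the chosen member. They show that $U$ belongs to $\mathfrak M\text{-RID}_{\rm freq}(1/n)$ and to $\mathfrak M\text{-RID}_{\rm prob}(1/n)$. Since $1/n\ge p$, the equalities follow. Q.E.D.

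### 3.3. *Hierarchy Results*

COROLLARY 4. *Let $n\ge1$. There is a class in $\mathbb{TF}\text{-REX}_{\rm freq}(1/(n+1))$ that belongs to neither $\mathrm{BC}_{\rm freq}(p)$ nor $\mathrm{BC}_{\rm prob}(p)$ for any $p>1/(n+1)$.*

*Proof.* Combine Theorem 1 with Lemma 2. Q.E.D.

The class of Corollary 4 belongs to $\mathfrak M\text{-RID}_{\rm freq}(1/(n+1))$ for every $\mathfrak M\subseteq\mathbb{TF}$ and for both choices of ID. On the other hand, $\mathfrak M\text{-RID}_{\rm freq}(1/n)\subseteq\mathrm{BC}_{\rm freq}(1/n)$. Together with Theorem 3 this gives, for every $\mathfrak M\subseteq\mathbb{TF}$,

$$
\begin{array}{cccccc}
\mathfrak M\text{-RID}_{\rm freq}(1)&\subset&\mathfrak M\text{-RID}_{\rm freq}(1/2)&\subset&\mathfrak M\text{-RID}_{\rm freq}(1/3)&\subset\cdots\\
\|&&\|&&\|&\\
\mathfrak M\text{-RID}_{\rm prob}(1)&\subset&\mathfrak M\text{-RID}_{\rm prob}(1/2)&\subset&\mathfrak M\text{-RID}_{\rm prob}(1/3)&\subset\cdots
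\end{array}
$$

and no other value of $p$ yields a further type.

### 3.4. *Conclusions and Open Problems*

The separation theorem of Kinber and Zeugmann follows from one recursive tree, without the Recursion Theorem and without a construction in stages. The machine of Claim 1 does somewhat more than reliability demands. It outputs no error message on $U$, so its first error message already proves that the input lies outside $U$. This is the behavior of the refuting machines studied for EX by Jain *et al.* (2003). Reading the $n+1$ strategies of this machine as a team, we also recover Smith's (1982) theorem that $\mathrm{EX}_{\rm team}(n+1)\not\subseteq\mathrm{BC}_{\rm team}(n)$.

We have not treated the results of Kinber and Zeugmann (1991) on closure properties and anomalies, or their other comparisons of identification types. Nor does our argument address their question of whether, at frequency $1/n$ with $n\ge2$, reliability on all total functions is strictly more restrictive than reliability on the recursive functions.
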